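# Sharp accuracy limits for continuous control of thrust vectoring UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the position accuracy that an aerial vehicle loses to the topological obstruction to continuous attitude control. The vehicle is a rigid body with unconstrained torque and angular rate at most $\Omega$. Its bounded control force lies in a convex cone of angular diameter $2\theta_M<\pi$. Accuracy is the upper limit, in time, of the largest error over all initial attitudes. For hovering with any thrust-to-weight ratio $\mu>1$, the infimum of the altitude accuracy over continuous controllers, including dynamic and time-varying ones, is exactly $kg/\Omega^2$, where $k$ is an explicit function of $\theta_M$ and $\mu$. If $\mu\le 1+(\pi-1-\theta_M)^2/(\pi+1)$, which covers quadrotors up to $\mu=2.1$, the same value is optimal for the Euclidean position error. In that range it also gives the leading term as $\Omega\to\infty$ along feasible periodic trajectories, with the peak required force in place of the weight. The lower bound rests on a new obstruction: throughout any prescribed interval of length $(\pi-2\theta_M)/\Omega$, some initial attitude leaves the vehicle without upward thrust. The optimal values are approached by smooth control laws that track position and attitude almost globally and locally exponentially.

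## 1 Introduction

Unmanned Aerial Vehicles (UAVs) that can steer their thrust relative to the airframe now exist in many forms, from quadrotors with tilting propellers [17] to hexarotors with fixed inclined rotors [16]. Their appeal is that position and orientation can be commanded separately, which a coplanar quadrotor does not allow. On most platforms the separation is only partial, because the control force is confined to a cone fixed in the body. When the two tasks conflict, the accepted rule is that position comes first.

Control laws that follow this rule were developed in [8], [6] and [9], the last two building on the geometric controller of [11]. The work of Invernizzi and Lovera [9] is the starting point of this paper. There the force lies in a spherical sector, a dynamic planner produces a feasible attitude, and exponential tracking is proved on a restricted set of initial conditions. The planner was developed further in [10]. Some restriction is unavoidable, since no continuous feedback makes an attitude globally asymptotically stable [4]. Dynamic compensation does not remove this obstruction [3], and discontinuous feedback does not remove it robustly [14]. Global designs therefore resort to hybrid control [15, 13]; see also [18] for practical tracking with unbounded thrust. These impossibility results are qualitative, and the refinement in [2] measures the set on which a feedback must be discontinuous. They do not say whether the obstruction can be confined to the attitude, as the priority rule would demand, or what it costs in position.

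The present work addresses both questions. The vehicle is released with arbitrary attitude, its angular rate is limited to $\Omega$, and its thrust cone has angular diameter $2\theta_M<\pi$. Under every continuous controller, a hovering command is missed in altitude by at least $kg/\Omega^2$, at arbitrarily late times, for suitable initial attitudes. For a thrust-to-weight ratio $1<\mu\le\pi-\theta_M$,

$$
k=\frac{\mu}{4}\left[\frac{(\pi-1-\theta_M)^2}{\mu-1}-(\pi-3)\right],\tag{1}
$$

and for larger $\mu$ the constant follows from one scalar equation. With unconstrained torque, the bound is sharp for the altitude error for every such cone and every $\mu>1$. It is sharp for the Euclidean error when $\mu$ is at most an explicit threshold. In that range it is also asymptotically sharp for trajectory tracking. For a quadrotor with $\mu=2$ and $\Omega=360^\circ/\mathrm{s}$ the optimum is $0.55$ m, while hybrid control achieves zero. To the best of our knowledge, no sharp bound of this kind was known, even for the coplanar platform.

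Section 2 sets up the model, and Section 3 defines the accuracy and states the main theorem. The lower bound is derived in Section 4. Section 5 constructs an optimal maneuver, which Section 6 turns into a feedback law. Numerical values are given in Section 7, and the longer proofs are collected in the Appendix.

## 2 Mathematical modelling

### 2.1 Kinematics

The configuration is $(R,x)\in\mathrm{SO}(3)\times\mathbb R^3$. The inertial velocity is $v$ and the body angular velocity is $\omega$. The standard basis is $e_1,e_2,e_3$, with $e_3$ pointing upward. The hat map is defined by $\hat ab=a\times b$, and $R_i(\alpha)=\exp(\alpha\hat e_i)$. Distances on $\mathbb S^2$ are angles.

### 2.2 Dynamics

With mass $m$ and inertia matrix $J$, the equations of motion are

$$
\dot x=v,\quad m\dot v=-mge_3+Rf_c,\quad \dot R=R\hat\omega,\quad J\dot\omega=-\omega\times J\omega+\tau_c .\tag{2}
$$

As in [9], the torque $\tau_c$ is unconstrained. The force satisfies

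$$
f_c\in\mathcal C,\qquad \|f_c\|\le f_M,\tag{3}
$$

where $\mathcal C\ne\{0\}$ is a closed convex cone that contains no line. The largest angle between two nonzero vectors of $\mathcal C$ is denoted by $2\theta_M\in[0,\pi)$. The body axes are chosen so that

$$
R_2(\vartheta)e_3\in\mathcal C\qquad\text{for }|\vartheta|\le\theta_M .
$$

The spherical sector of [9] corresponds to a circular cone of half-angle $\theta_M$. A ray describes the coplanar platform, a planar sector describes tilting about one axis, and polyhedral cones are allowed as well.

The model has a scaling symmetry. If $(x(t),R(t))$ is a motion, so is $(\Omega_0^{-2}x(\Omega_0t),R(\Omega_0t))$ for any $\Omega_0>0$, and the values of the force are unchanged.

## 3 Desired trajectory and tracking accuracy

For a command $(x_d(t),R_d(t))$, let $v_d=\dot x_d$, $\hat\omega_d=R_d^T\dot R_d$ and $a_d=\dot v_d+ge_3$.

**Definition 1** (Feasible command). A smooth command is *feasible* if $\dot a_d$ and $\omega_d$ are bounded, $R_d^Ta_d\in\mathcal C$ for all $t\ge0$, and

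$$
\inf_t\|a_d\|>0,\qquad \bar g:=\sup_t\|a_d\|=\limsup_{t\to\infty}\|a_d\|<f_M/m .
$$

Its thrust ratio is $\mu=f_M/(m\bar g)>1$. A *hovering command* is a constant feasible command, for which $\bar g=g$.

The supremum and the upper limit agree, for instance, for every periodic command.

**Definition 2** (Admissible controller). A *continuous controller* has a state $\xi$ in a manifold. It assigns $\dot\xi$, $f_c$ and $\tau_c$ as continuous functions of $(t,x,v,R,\omega,\xi)$, and $\xi(0)$ as a continuous function of the initial state of the vehicle. It may use the entire command. A *release* is a closed-loop solution with

$$
x(0)=x_d(0),\quad v(0)=v_d(0),\quad\omega(0)=0,\quad R(0)=R_0\in\mathrm{SO}(3).
$$

The controller is *admissible* for the rate limit $\Omega>0$ if it satisfies (3) and, for every $R_0$, the release is unique, exists for all $t\ge0$ and obeys $\|\omega(t)\|\le\Omega$.

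By uniqueness, releases depend continuously on $(t,R_0)$. The position accuracy and the altitude accuracy of a controller are

$$
E=\limsup_{t\to\infty}\max_{R_0}\|x-x_d\|,\qquad E_3=\limsup_{t\to\infty}\max_{R_0}|e_3^T(x-x_d)| .\tag{4}
$$

Thus $E$ is the best error bound that can be promised after a settling time which does not depend on the initial attitude. The infima of $E$ and $E_3$ over admissible controllers are denoted by $E^*(\Omega)$ and $E_3^*(\Omega)$.

To define the optimal constant, set $\varphi=\pi/2-\theta_M$, $L=\pi-\theta_M$ and

$$
A(\sigma)=\begin{cases}0,&0\le\sigma\le\varphi,\\ \sin(\sigma-\varphi),&\varphi\le\sigma\le L,\\ 1,&\sigma\ge L,\end{cases}
\qquad
k(\theta_M,\mu)=\frac12\max_{s\ge0}\int_0^s(s-\sigma)\big(1-\mu A(\sigma)\big)\,d\sigma .\tag{5}
$$

The derivative of the integral with respect to $s$ is $\int_0^s(1-\mu A)$. It is concave, initially positive, and tends to $-\infty$. The maximum is therefore attained at its only positive zero, $\sigma_1>\varphi$. As a maximum of affine functions of $\mu$, $k$ is convex, hence continuous, on $\mu>1$.

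If $\mu\le L$, then $\sigma_1=\mu(L-1)/(\mu-1)\ge L$ and

$$
2k=\int_0^{\sigma_1}\sigma(\mu A-1)\,d\sigma=\mu\Big(\varphi+1-\frac{L^2}{2}\Big)+\frac{\mu-1}{2}\sigma_1^2 ,
$$

which simplifies to (1). Finally, let

$$
\mu_0=1+\frac{(\pi-1-\theta_M)^2}{\pi+1}<L .
$$

By (1), $k\ge\mu$ whenever $\mu\le\mu_0$, with equality at $\mu_0$.

**Theorem 1** (Optimal accuracy of continuous control). *Consider the vehicle (2)–(3) and a feasible command, and let $k=k(\theta_M,\mu)$.*

1. *For a hovering command and every $\Omega>0$,*
$$E_3^*(\Omega)=kg/\Omega^2 .$$
2. *For a hovering command with $\mu\le\mu_0$ and every $\Omega>0$,*
$$E^*(\Omega)=kg/\Omega^2 .$$
3. *For every feasible command with $\mu\le\mu_0$,*
$$\lim_{\Omega\to\infty}\Omega^2E^*(\Omega)=k\bar g .$$

*These values are unchanged if the controller is also required to be smooth and to make the desired motion locally exponentially stable and almost globally attractive.*

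**Proof.** The lower bounds are given by Proposition 2 and the upper bounds by Proposition 4. ∎

**Remark 1.** The cone enters these values only through its diameter. Tilting the thrust by $\pm\theta_M$ about one axis is as good, in this respect, as the full spherical sector.

**Remark 2.** For $\mu>\mu_0$ the exact Euclidean optimum is not determined here. Since thrust can be left unused, Theorem 1 still gives $k\le\Omega^2E^*(\Omega)/g\le\mu_0<2.11$ in hover.

## 4 Limits of continuous control laws

This section uses only the constraint (3), the rate limit and the continuity of the family of releases. Its results thus remain valid under torque limits or further restrictions on the force.

**Proposition 1** (Unavoidable loss of lift). *Consider an admissible controller, a direction $n\in\mathbb S^2$ and any closed interval $I\subset[0,\infty)$ of length $(\pi-2\theta_M)/\Omega$. There is a release such that*

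$$
n^TR(t)c\le0\qquad\text{for all }t\in I\text{ and all }c\in\mathcal C .
$$

**Proof.** See Appendix A.1. ∎

**Remark 3.** For a circular cone, the statement follows from the usual degree argument, which makes the cone axis of some release equal to $-n$ at the midpoint of $I$. For other cones, such as triangular ones, that argument can give a shorter interval. Proposition 1 is a spherical relative of the results that identify the one-dimensional waist of a Euclidean convex body with its minimal width [1, Section 5].

**Proposition 2** (Lower bound). *For a feasible command, every admissible controller satisfies*

$$
E\ge\frac{k\bar g}{\Omega^2}-\frac{j_M\sigma_1^3}{12\,\Omega^3},\qquad j_M=\sup_t\|\dot a_d\| .
$$

*For a hovering command, $E\ge E_3\ge kg/\Omega^2$.*

**Proof.** Let $s=\sigma_1/\Omega$, fix $t_c\ge s$ and put $n=a_d(t_c)/\|a_d(t_c)\|$. Take the release that Proposition 1 provides for the interval $|t-t_c|\le\varphi/\Omega$. On that interval, $R^Tn$ is at distance at least $\pi/2$ from $\mathcal C\cap\mathbb S^2$. This distance changes at rate at most $\Omega$, so

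$$
n^TRf_c\le f_MA(\Omega|t-t_c|)\qquad\text{for all }t\ge0 .
$$

The error component $y=n^T(x-x_d)$ then obeys

$$
\ddot y(t_c+r)\le\bar g\mu A(\Omega|r|)-\|a_d(t_c)\|+j_M|r| .
$$

Integrating twice and using (5),

$$
\begin{aligned}
2y(t_c)-y(t_c-s)-y(t_c+s)&=-\int_{-s}^{s}(s-|r|)\,\ddot y(t_c+r)\,dr\\
&\ge\frac{4k\bar g}{\Omega^2}-\big(\bar g-\|a_d(t_c)\|\big)s^2-\frac{j_Ms^3}{3}.
\end{aligned}
$$

The left side is at most four times the largest value of $|y|$ at the three instants. Let $t_c\to\infty$ along a sequence on which $\|a_d(t_c)\|\to\bar g$ to obtain the first bound. In hover, $n=e_3$ and $j_M=0$. ∎

The averaging idea that relates discontinuous feedback to measurement noise [7, 14] extends the bound beyond continuous laws.

**Corollary 1** (Discontinuous memoryless laws). *Let a memoryless law satisfy (3), be locally bounded and be measurable in $t$, with no regularity in the state. Let it be fed with measurements whose error is at most some $\delta>0$, and suppose that all the resulting releases obey the rate limit. Then the bounds of Proposition 2 hold when the worst case in (4) is also taken over the measurement errors.*

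**Proof.** Write the law as $U(t,X)$, where $X$ is the state of the vehicle. Take a smooth, locally finite partition of unity $\phi_j$ supported in balls of radius $\delta/2$ with centers $X_j$. The law $\sum_j\phi_j(X)U(t,X_j)$ is locally Lipschitz in $X$ and satisfies (3) by convexity.

Since (2) is affine in the input, the chattering lemma applies: on a compact interval, each release of the averaged law is a uniform limit of motions that switch rapidly among the inputs $U(t,X_j)$ having positive weight at nearby times. For fast enough switching, these are releases of $U$ with measured state $X_j$ and error less than $\delta$.

The averaged releases therefore obey the rate limit, and so exist for all time. They depend continuously on $R_0$, and their errors do not exceed the noisy worst case. The proofs of Propositions 1 and 2 apply to them. ∎

**Remark 4.** Discrete memory does escape the bound. For the coplanar platform, the hybrid laws of [15, 13] give global asymptotic stability, and hence $E=0$ with a bounded angular rate. In hover, the scaling of Section 2.2 then enforces any rate limit. Theorem 1 thus measures what hybrid control gains in the worst case.

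## 5 Reference attitude computation

The proof of Proposition 2 shows what an optimal vehicle must do: climb, turn over in free fall at full rate, and recover at full thrust. Single flips are well known in practice [12]. The difficulty is that a continuous controller needs a continuous family of motions covering all of $\mathrm{SO}(3)$, and every member must meet the bound.

The construction below lets the free fall begin and end with *opposite* thrust directions. All meridians between two antipodal points have the same length, so a whole circle of attitude motions can share one position trajectory.

### 5.1 The optimal maneuver

In this subsection gravity and the rate limit equal one, and primes denote derivatives with respect to the maneuver time $\sigma$.

**Proposition 3** (Optimal maneuver). *Let $\mu>1$ and $k=k(\theta_M,\mu)$. There exist a compactly supported curve $Y:\mathbb R\to\mathbb R^3$ with Lipschitz derivative, a piecewise continuous thrust $T:\mathbb R\to[0,\mu]$ and Lipschitz angles $\alpha,\gamma,\vartheta$ with the following properties.*

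1. *For almost every $\sigma$ and every angle $\lambda$,*
$$
T\,R_2(\alpha)R_3(\lambda)R_2(\gamma)e_3=e_3+Y'',\tag{6}
$$
$$
|\vartheta|\le\theta_M,\qquad|\alpha'|+|\gamma'-\vartheta'|\le1 .\tag{7}
$$
2. *The quadruple $(T,\alpha,\gamma,\vartheta)$ equals $(1,\pi,\pi,\theta_M)$ for large negative $\sigma$, and $(1,0,0,-\theta_M)$ for large positive $\sigma$.*
3. *Everywhere $|Y_3|\le k$. If $\mu\le\mu_0$, then $\|Y\|\le k$.*

**Proof.** See Appendix A.2. ∎

Some thrust must be kept for feedback. For a command with thrust ratio $\mu$, Proposition 3 is therefore applied with a ratio $\mu'\in(1,\mu)$.

All five functions are then convolved with a smooth probability density supported in $[-\varepsilon,\varepsilon]$, where $0<\varepsilon\le1$, and their names are kept. Convolution preserves (7), properties 2 and 3, and the bounds on $T$. Since $\alpha$ and $\gamma$ are Lipschitz and $T$ is bounded, (6) holds up to a uniform error $O(\varepsilon)$. Fix $\sigma_2$, independent of $\varepsilon$, such that the five functions are constant on $\sigma\le-\sigma_2$ and on $\sigma\ge\sigma_2$. The error vanishes there.

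### 5.2 Extension to all attitudes

The maneuver is timed by a virtual attitude

$$
S=R_3(\psi)R_2(\beta)R_3(\lambda),\qquad\beta\in[0,\pi].
$$

Set $s=Se_3$ and $\sigma=\operatorname{artanh}(e_3^Ts)\in[-\infty,\infty]$. From now on the functions of Section 5.1 are evaluated at this $\sigma$, which makes them smooth on $\mathrm{SO}(3)$.

For a unit vector $c\in\mathcal C$, let $N(c)=\exp\hat r(c)$, with $\|r(c)\|<\pi$, be the shortest rotation that takes $c$ to $e_3$. The map $r$ is smooth because $-e_3\notin\mathcal C$. With $c_d=R_d^Ta_d/\|a_d\|$, the thrust direction in the body is chosen as

$$
c(t,S)=\frac{\chi R_2(\vartheta)e_3+(1-\chi)c_d(t)}{\|\chi R_2(\vartheta)e_3+(1-\chi)c_d(t)\|}\in\mathcal C .
$$

Here $\chi(\sigma)\in[0,1]$ is smooth, equals one for $|\sigma|\le\sigma_2$ and vanishes for $|\sigma|\ge\sigma_3$. The denominator is at least $\cos\theta_M$. By taking $\sigma_3$ large and $\chi'$ small, $N(c)$ is made to turn at rate at most one with respect to $\sigma$ on $\sigma_2\le|\sigma|\le\sigma_3$.

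Let $h(\sigma)\in[0,1]$ be smooth, zero for $\sigma\le\sigma_3$ and one for $\sigma\ge\sigma_3+1$. The nominal motion of $S$ is $\dot S=\hat WS$, where

$$
W=s\times e_3-h(\sigma)\sin(\psi+\lambda)\,s .
$$

This is the classical reduced attitude law [5] with an added heading term. It is smooth, because $\psi+\lambda$ is a smooth angle on $\beta<\pi$. Since $s\times e_3=-\sin\beta\,R_3(\psi)e_2$, the nominal motion satisfies

$$
\dot\sigma=1,\qquad\dot\psi=0,\qquad\dot\lambda=-h\sin(\psi+\lambda).\tag{8}
$$

Next, let $p=(\alpha-\beta)R_3(\psi)e_2$. Near $\beta=0$ it equals $(\beta/\sin\beta)\,s\times e_3$, and near $\beta=\pi$ it equals $-((\pi-\beta)/\sin\beta)\,s\times e_3$. Hence $p$ is smooth on $\mathrm{SO}(3)$, and so is the reference attitude

$$
P(t,S)=\exp(\hat p)\,S\,R_2(\gamma)N(c)=R_3(\psi)R_2(\alpha)R_3(\lambda)R_2(\gamma)N(c).
$$

Let $\mathbf 1$ denote the indicator of the *maneuver window* $|\sigma|\le\sigma_3$. The smoothed form of (6) gives

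$$
TPc=e_3+R_3(\psi)Y''+O(\varepsilon)\mathbf 1 .\tag{9}
$$

At frozen $t$, *the angular speed of $P$ along (8) is at most one*. There are three cases:

- For $|\sigma|\le\sigma_2$, one has $N(c)=R_2(-\vartheta)$, and (7) applies.
- For $\sigma_2\le|\sigma|\le\sigma_3$, only $N(c)$ moves.
- For $|\sigma|\ge\sigma_3$, only $\lambda$ moves.

The bound extends to $\beta\in\{0,\pi\}$ by continuity.

## 6 Control law design

Choose a design rate $\Omega_0<\Omega$, and use the scaling of Section 2.2 to work in units where $\Omega_0=1$. In these units,

$$
\eta=\sup_t\big(\|\dot a_d\|+\|\omega_d\|\big)
$$

is zero in hover and $O(1/\Omega_0)$ in general. Let $Q_d=R_dN(c_d)^T$ and $M_d=\|a_d\|Q_d$, so that $M_de_3=a_d$.

The controller state $\xi=(\xi_x,\xi_v,\xi_p,\xi_\gamma,\xi_r)\in\mathbb R^{13}$ follows the smooth target

$$
\Xi(t,S)=\big(M_dR_3(\psi)Y,\ M_dR_3(\psi)Y',\ p,\ \gamma,\ r(c)\big).
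$$

The translational errors $z=(z_x,z_v)$ and the commanded acceleration are

$$
z_x=x-x_d-\xi_x,\qquad z_v=v-v_d-\xi_v,
$$

$$
u=-\rho(\operatorname{sat}z_x+\operatorname{sat}z_v),\qquad a_c=a_d+u,
$$

where $\operatorname{sat}y=y/\sqrt{1+\|y\|^2}$. The gain $\rho\in(0,1]$ satisfies

$$
4\rho\le\inf_t\|a_d\|,\qquad(\bar g+2\rho)\mu'\le\bar g\mu .\tag{10}
$$

Let $Q=GQ_d$, where $G$ is the shortest rotation from the direction of $a_d$ to that of $a_c$. The virtual attitude is computed from the measured one through

$$
R=Q\exp(\hat\xi_p)\,S\,R_2(\xi_\gamma)\exp(\hat\xi_r).\tag{11}
$$

A slow start keeps the initial transient within the rate limit. For $\iota\in(0,1)$, let $t_*=1+\iota^{-1}\ln\iota^{-1}$. Let $\kappa(t)$ be smooth and nondecreasing, equal to $\iota$ for $t\le t_*-1$ and to one for $t\ge t_*$. Writing $\mathcal L_W$ for the derivative along $\dot S=\hat WS$ at frozen time, set

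$$
\dot\xi=\partial_t\Xi+\kappa\,(\mathcal L_W\Xi+\Xi-\xi),\qquad\xi(0)=\Xi(0,I_{3\times3}),\tag{12}
$$

$$
f_c=m\|a_c\|\,Tc .\tag{13}
$$

By (10), this force satisfies (3) at every state.

To obtain the torque, define $\tilde\omega$ by $\dot S=(\kappa W+\tilde\omega)^\wedge S$. The right sides of (12) and (13) do not involve $\omega$. Differentiating (11) therefore gives

$$
\tilde\omega=B\omega+\varpi,\qquad B=\exp(-\hat\xi_p)Q^TR\in\mathrm{SO}(3),
$$

where $\varpi$ is a smooth function of $(t,x,v,R,\xi)$. The derivatives of $B$ and $\varpi$ along the motion do not involve $\tau_c$. The torque

$$
\tau_c=\omega\times J\omega-JB^T\big(\tilde\omega+\dot B\omega+\dot\varpi\big)\tag{14}
$$

is thus a smooth feedback, and it yields $\dot{\tilde\omega}=-\tilde\omega$.

**Proposition 4** (Nearly optimal almost global tracking). *Consider a feasible command and $\delta>0$. For every sufficiently large $\Omega$, and for every $\Omega>0$ in hover, the parameters of (12)–(14) can be chosen so that the following hold.*

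1. *The controller is admissible.*
2. *The desired motion, with $\xi=\Xi(t,I_{3\times3})$, is a locally exponentially stable closed-loop solution. For every initial $(x,v,\xi)$, it attracts the solutions starting from almost every initial $(R,\omega)$.*
3. *For a hovering command, $E_3\le(k+\delta)g/\Omega^2$. For any feasible command with $\mu\le\mu_0$, $E\le(k+\delta)\bar g/\Omega^2$.*

**Proof.** See Appendix A.3. ∎

**Remark 5.** Convergence is compatible with $E>0$. A solution whose virtual attitude passes close to $s=-e_3$ follows the desired position for a long time, performs the maneuver, and then settles. The delay has no upper bound, and Proposition 2 shows that no admissible controller can avoid such late excursions. This is a worst-case statement: the initial attitudes that cause a very late excursion may form a very small set.

## 7 Numerical results

The table lists $k$ as given by (1). Every entry is the exact constant for the altitude error in hover. Entries without an asterisk are also exact for the Euclidean error.

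| $\theta_M$ | $\mu_0$ | $\mu=1.25$ | $\mu=1.5$ | $\mu=2$ |
|---|---|---|---|---|
| $0^\circ$ | 2.107 | 5.69 | 3.39 | 2.22 |
| $30^\circ$ | 1.632 | 3.23 | 1.91 | 1.24* |
| $60^\circ$ | 1.289 | 1.45 | 0.85* | 0.53* |

A hovering quadrotor with $\mu=2$ has $E^*\approx0.55$ m at $\Omega=360^\circ/\mathrm s$, and $E^*\approx1.48$ m at $\Omega=220^\circ/\mathrm s$.

The vehicle simulated in [9] has $m=1.9$ kg, $f_M=60$ N and $\theta_M=60^\circ$. Then $\mu\approx3.22>L$, and (5) gives $\sigma_1\approx1.549$ and $k\approx0.33$. Its optimal altitude accuracy at $360^\circ/\mathrm s$ is about $8$ cm.

## 8 Conclusions

When the thrust cone has angular diameter less than $\pi$ and the angular rate is bounded, a continuous controller cannot confine the topological obstruction to the attitude. With unconstrained torque, the resulting loss has been computed exactly for the altitude in hover. For $\mu\le\mu_0$ it has also been computed for the Euclidean position error, exactly in hover and to leading order along feasible trajectories. The control law that approaches these values uses the exact model and serves to establish sharpness. The Euclidean optimum for $\mu>\mu_0$ and the optimum under torque limits remain open.

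## A Appendix

### A.1 Proof of Proposition 1

#### A.1.1 Topological step

Rescale and shift time so that $\Omega=1$ and $I=[-\ell_-,\ell_+]$, where

$$
\ell_+=\min\{\pi/2,\ \pi-2\theta_M\},\qquad\ell_-=\max\{0,\ \pi/2-2\theta_M\}.
$$

The map $w(t,R_0)=R(t)^Tn\in\mathbb S^2$ is continuous, and it is 1-Lipschitz in $t$. The releases give a homotopy from $R_0\mapsto R_0^Tn$ to $w(0,\cdot)$. The former map is a circle bundle, so it induces an isomorphism $\pi_3(\mathrm{SO}(3))\to\pi_3(\mathbb S^2)\cong\mathbb Z$. Hence $w(0,\cdot)$ is not null-homotopic.

Suppose that the proposition is false. By compactness, there are finitely many pairs $(t_j,c_j)\in I\times\mathcal C$ such that every $R_0$ satisfies $c_j^Tw(t_j,R_0)>0$ for some $j$. Then

$$
q(R_0)=\sum_j\max\{0,\ c_j^Tw(t_j,R_0)\}\,c_j
$$

is a continuous map into the convex set $\mathcal C\setminus\{0\}$, so $q/\|q\|$ is null-homotopic.

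Two maps into $\mathbb S^2$ that are nowhere antipodal are homotopic. Thus $q/\|q\|=-w(0,\cdot)$ at some $R_0$, which is now fixed. Discarding zero terms, rescaling and reordering gives times $t_1\le\dots\le t_l$ in $I$ and vectors $q_j\in\mathcal C$ with

$$
\sum_{j=1}^lq_j=-w(0),\qquad q_j^Tw(t_j)>0 .\tag{15}
$$

#### A.1.2 Length estimate

Since $-w(0)\in\mathcal C$, the angle between $q_j$ and $w(0)$ is at least $\pi-2\theta_M$. The angle between $q_j$ and $w(t_j)$ is less than $\pi/2$. Therefore $|t_j|>\pi/2-2\theta_M$, and the choice of $\ell_-$ forces $t_j\ge0$. Put $t_0=0$.

Let $\bar q_j=\sum_{i\ge j}q_i$, with $\bar q_{l+1}=0$. Both $\bar q_j$ and $\bar q_1-\bar q_j$ belong to $\mathcal C$, and their sum is a unit vector. If their norms are $a$ and $b$, then

$$
1\ge a^2+b^2+2ab\cos2\theta_M\ge a^2\sin^2\ell_+ .
$$

The second inequality is immediate for $2\theta_M\le\pi/2$, and follows by completing the square otherwise. The functions

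$$
\Phi_j(t)=\arcsin\big(\sin\ell_+\;\bar q_j^Tw(t)\big)
$$

are thus well defined.

For $\|y\|\le1$, the map $w\mapsto\arcsin(y^Tw)$ is 1-Lipschitz on $\mathbb S^2$. Indeed, for $\|y\|<1$ the squared norm of its gradient is $(\|y\|^2-(y^Tw)^2)/(1-(y^Tw)^2)\le1$, and the case $\|y\|=1$ follows by continuity. Together with (15), this gives

$$
\Phi_{j+1}(t_j)<\Phi_j(t_j)\le\Phi_j(t_{j-1})+t_j-t_{j-1},\qquad j=1,\dots,l .
$$

Sum these inequalities. Since $\Phi_1(0)=-\ell_+$ and $\Phi_{l+1}=0$, the result is $t_l>\ell_+$, which contradicts $t_l\in I$. ∎

### A.2 Proof of Proposition 3

#### A.2.1 Free fall and recovery

On $[-\varphi,\varphi]$ take

$$
T=0,\qquad\alpha=\frac\pi2,\qquad\gamma=\frac\pi2\Big(1-\frac\sigma\varphi\Big),\qquad\vartheta=-\theta_M\frac\sigma\varphi .
$$

Then $\gamma'-\vartheta'=-1$. Outside this interval, $\gamma$ and $\vartheta$ keep their boundary values.

The curve $Y$ lies in the plane $Y_2=0$, with $Y(0)=ke_3$ and $Y'(0)=-e_1$. During the free fall $Y''=-e_3$. For $\sigma>\varphi$, equation (6) reduces, for every $\lambda$, to

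$$
Y_1''=T\sin\alpha,\qquad Y_3''=T\cos\alpha-1 .\tag{16}
$$

It suffices to construct the maneuver for $\sigma\ge0$. It is extended by taking $Y_1$ odd, $Y_3$ and $T$ even, and $\alpha(-\sigma)=\pi-\alpha(\sigma)$. Since $R_2(\pi)e_3=-e_3$, the extension satisfies (6).

On $(\varphi,\sigma_1]$ take $T=\mu$ and $\alpha=\max\{L-\sigma,0\}$. Then $Y_3''=\mu A-1$ and $Y_1''=\mu A'$ on $[0,\sigma_1]$. The initial conditions give

$$
Y_1=Y_3'\le0\qquad\text{on }[0,\sigma_1].\tag{17}
$$

By (5), $Y_3$ decreases from $k$ to $-k$, and $Y_3'(\sigma_1)=0$.

If $\sigma_1<L$, continue on $[\sigma_1,L]$ with $\alpha=L-\sigma$ and $T=1/A$. This holds the altitude constant, and $T\le\mu$ because $\mu A(\sigma_1)\ge1$. In either case the vehicle reaches $\alpha=0$ at a point $Y_0$ with a horizontal velocity $V_0$.

From such a state, the maneuver is closed by the *slow return*

$$
Y=(Y_0+\tau V_0)\,\chi_0(\tau/\ell).
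$$

Here $\tau$ is the elapsed time, and $\chi_0$ decreases smoothly from one near $0$ to zero near $1$. The second and third derivatives of $Y$ are $O(1/\ell)$. For large $\ell$, equation (16) therefore defines $T\le\mu$ and a continuous $\alpha$ with $|\alpha'|\le1$, which end at $T=1$ and $\alpha=0$. Throughout the maneuver, $|Y_3|\le k$.

#### A.2.2 Confinement to a ball

Now let $\mu\le\mu_0$ and $\nu=\mu-1$. Then $k\ge\mu$, $\sigma_1\ge L$ and $\nu<6/5$.

On $[0,\sigma_1]$ one has $-1\le Y_3''\le\nu$ and $Y_3'\le0$. Integrating $2Y_3'Y_3''$ from each end of the interval gives

$$
(Y_3')^2\le2(k-Y_3),\qquad(Y_3')^2\le2\nu(k+Y_3).
$$

Since $2k\ge2+2\nu$, at each instant either $k+Y_3\ge2$ or $k-Y_3\ge2\nu$. In both cases $(Y_3')^2\le k^2-Y_3^2$. By (17), this means $\|Y\|\le k$.

At $\sigma_1$ the state is $Y=-ke_3$, $Y'=\nu e_1$, $\alpha=0$. A braking phase is inserted before the slow return. Define $\alpha_0\in(0,\pi/4)$ by $\cos\alpha_0=(\mu+1)/(2\mu)$. With $\tau=\sigma-\sigma_1$, take

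$$
T=\mu,\qquad\alpha=-\min\{\tau,\ 2\alpha_0-\tau\},\qquad0\le\tau\le2\alpha_0 .
$$

Then take $T=0$ and $\alpha=0$ until $Y_3'$ vanishes.

During braking, $Y_1'$ decreases from $\nu$ to zero, with $Y_1'(\tau)+Y_1'(2\alpha_0-\tau)=\nu$. Hence, with $\bar\tau=\min\{\tau,\alpha_0\}$, both phases satisfy

$$
0\le Y_1\le\nu\bar\tau .
$$

The height $\zeta=Y_3+k$ is nondecreasing in both phases, and $\nu/2\le\zeta''\le\nu$ during braking. On $[0,\alpha_0]$, concavity of the cosine gives $\zeta''\ge\nu(1-\tau/(2\alpha_0))$. It follows that

$$
\zeta_0:=\tfrac5{12}\nu\bar\tau^2\ \le\ \zeta\ \le\ 2\alpha_0^2\nu+\tfrac12(2\alpha_0\nu)^2=2\alpha_0^2\nu\mu<\tfrac32\mu .
$$

The condition $\|Y\|\le k$ reads $Y_1^2\le\zeta(2k-\zeta)$. It is therefore enough to show that $\nu^2\bar\tau^2\le\zeta(2\mu-\zeta)$ on $[\zeta_0,3\mu/2]$. By concavity, only the two ends need checking.

- At $3\mu/2$, the inequality holds because $\bar\tau^2<3/4$ and $\nu<\mu$.
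- At $\zeta_0$, it reduces to $2\nu/5+\zeta_0\le2$. This holds because both terms are less than $1/2$.

The vehicle is now at rest in the ball $\|Y\|\le k$. The slow return with $V_0=0$ is radial and stays in the ball. ∎

### A.3 Proof of Proposition 4

The units are those of Section 6, and $\eta\le1$ is assumed. The letter $K$ and the symbol $O(\cdot)$ involve constants that may depend on $\mathcal C$, $\mu'$ and the bounds on $\|a_d\|$, but not on $\iota,\rho,\varepsilon,\eta$. The Lipschitz bounds of Proposition 3 survive the convolution. Thus $\Xi$ and its first derivatives in $S$ are $O(1)$, and $\partial_t\Xi=O(\eta)$.

#### A.3.1 Error dynamics

Let $\tilde\xi=\xi-\Xi(t,S)$. At each time, $(z,S,\tilde\omega,\tilde\xi)$ are global smooth coordinates for the closed loop: one recovers $\xi$, $(x,v)$, $Q$, $R$ and $\omega$, in that order. The desired motion corresponds to $(0,I_{3\times3},0,0)$. Near it, the change of coordinates and its inverse are Lipschitz, uniformly in $t$.

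From (12) and (14),

$$
\dot S=(\kappa W+\tilde\omega)^\wedge S,\qquad\dot{\tilde\omega}=-\tilde\omega,\qquad\dot{\tilde\xi}=-\kappa\tilde\xi+O(\|\tilde\omega\|).\tag{18}
$$

The exponential map of $\mathrm{SO}(3)$ is globally Lipschitz, so (11) gives $R=QP+O(\|\tilde\xi\|)$. Let $M=\|a_c\|Q$. Then $Me_3=a_c$ and $M-M_d=O(\|u\|)$. By (9) and (13),

$$
Rf_c/m=a_c+MR_3(\psi)Y''+O(\varepsilon\mathbf 1+\|\tilde\xi\|).
$$

By (8), the first two components of $\mathcal L_W\Xi$ are $M_dR_3(\psi)Y'$ and $M_dR_3(\psi)Y''$. Hence

$$
\begin{aligned}
\dot z_x&=z_v+(1-\kappa)M_dR_3(\psi)Y'-\dot M_dR_3(\psi)Y+O(\|\tilde\xi\|),\\
\dot z_v&=u+(M-\kappa M_d)R_3(\psi)Y''-\dot M_dR_3(\psi)Y'+O(\varepsilon\mathbf 1+\|\tilde\xi\|).
\end{aligned}
$$

In short,

$$
\dot z=(z_v,u)+\Delta,\qquad\|\Delta\|\le K\|\tilde\xi\|+K\big(1-\kappa+\|u\|+\varepsilon+\eta\big)\mathbf 1 .\tag{19}
$$

By (18) and (19), all solutions exist for all $t\ge0$. Moreover, $\tilde\omega$ and $\tilde\xi$ decay exponentially, uniformly on compact sets of initial conditions.

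#### A.3.2 Attitude motion

For $t\ge t_*$ one has $\dot s=e_3-(e_3^Ts)s+\tilde\omega\times s$. Since $\sin\beta=1/\cosh\sigma$, wherever $\sigma$ is finite,

$$
\dot\sigma\ge1-\|\tilde\omega\|\cosh\sigma .\tag{20}
$$

Let $t_0\ge t_*$ satisfy $\|\tilde\omega(t_0)\|\cosh\sigma_3\le1/2$. From then on, $\dot\sigma\ge1/2$ in the maneuver window. Consequently, *the times after $t_0$ spent in the window form at most one interval, of length at most $4\sigma_3$.*

The same argument applies to every bounded range of $\sigma$, so $s$ converges to $e_3$ or to $-e_3$. If $s\to e_3$, the angle $y=\psi+\lambda$ eventually obeys $\dot y=-\sin y+O(\|\tilde\omega\|)$. Then $\operatorname{artanh}(\cos y)$ satisfies an inequality like (20), and $y$ converges to $0$ or $\pi$ modulo $2\pi$.

For $t\ge t_*$, the systems in $(s,\tilde\omega)$ and in $(S,\tilde\omega)$ are autonomous. Their equilibria $(-e_3,0)$ and $(R_3(\pi),0)$ are hyperbolic, with two unstable directions and one, respectively. By the stable manifold theorem, the sets that they attract have measure zero.

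The flow of $(S,\tilde\omega)$ over $[0,t_*]$ is a diffeomorphism. So is the map $(R,\omega)\mapsto(S,\tilde\omega)$ at fixed $(t,x,v,\xi)$. Hence, for every initial $(x,v,\xi)$ and almost every initial $(R,\omega)$, one has $S\to I_{3\times3}$.

#### A.3.3 Translational motion and stability

Consider the proper, positive definite function

$$
V=\tfrac12\|z_v\|^2+\rho\Big(\sqrt{1+\|z_x\|^2}-1\Big).
$$

When $\Delta=0$, $\dot V=-\rho\,z_v^T\operatorname{sat}z_v$. By LaSalle's principle the unperturbed system is globally asymptotically stable. It is also globally Lipschitz, and its linearization at the origin is Hurwitz.

Since $\rho\le1$, one has $\|\nabla V\|\le\sqrt{2V}$ and $\|u\|\le2\sqrt{2V}$. Along (19), therefore, for $t\ge t'$,

$$
\sqrt{2V(t)}\le\sqrt{2V(t')}+\int_{t'}^t\|\Delta\| .\tag{21}
$$

Fix a compact set of initial conditions and a common $t_0$ as in A.3.2. Gronwall's inequality and the bound on the time spent in the window give

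$$
\sqrt{V(t)}\le K\Big(\sqrt{V(t')}+\int_{t'}^\infty\|\tilde\xi\|+(\varepsilon+\eta)\int_{t'}^\infty\mathbf 1\Big),\qquad t\ge t'\ge t_0 .\tag{22}
$$

In particular, $z$ stays in one compact set for all these solutions.

Given $\delta'>0$, choose a time $D$ after which the unperturbed flow maps that compact set into $\{\sqrt V<\delta'\}$. For large $t$, the interval $[t-2D-4\sigma_3,\,t]$ contains a subinterval of length $D$ on whose interior $\mathbf 1=0$. On it $\|\Delta\|\le K\|\tilde\xi\|$, which tends to zero uniformly as $t\to\infty$.

By continuous dependence, $\sqrt V\le2\delta'$ at the right end $t'$ of this subinterval, for all the solutions and all large $t$. Apply (22) and let $\delta'\to0$. The result is

$$
\limsup_{t\to\infty}\ \sup\sqrt{V(t)}\le K(\varepsilon+\eta),\tag{23}
$$

where the supremum is over the compact set of initial conditions.

A single solution eventually leaves the window for good. The last term of (22) then vanishes for large $t'$, and the same argument gives $z\to0$. Together with A.3.2, this proves the attractivity claim.

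At $(I_{3\times3},0)$, all eigenvalues of the autonomous $(S,\tilde\omega)$ system equal $-1$, and $\mathbf 1=0$ nearby. For $t\ge t_*$, equations (18)–(19) thus form a cascade of locally exponentially stable systems with linearly bounded couplings. The interval $[0,t_*]$ only changes the constants. This proves property 2.

#### A.3.4 The rate limit

Differentiate (11). The factor $Q$ turns at rate $O(\eta+\|\dot u\|)$. The remaining product is a function of $(\xi,S)$ with bounded first and second derivatives, and it equals $P$ at $\xi=\Xi$. Furthermore,

$$
(\dot\xi,\dot S)=\kappa\,(\mathcal L_W\Xi,\hat WS)+O\big(\eta+\kappa\|\tilde\xi\|+\|\tilde\omega\|\big).
$$

The unit bound on the angular speed of $P$ then gives

$$
\|\omega\|\le\kappa+K\big(\kappa\|\tilde\xi\|+\|\tilde\omega\|+\eta+\|\dot u\|\big).\tag{24}
$$

The same differentiation and (19) yield

$$
\|\varpi\|\le K\big(\kappa+\kappa\|\tilde\xi\|+\eta+\|\dot u\|\big),\qquad\|\dot u\|\le K\rho\big(1+\|z_v\|+\|\tilde\xi\|\big).
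$$

A release has $z(0)=0$, $\|\tilde\xi(0)\|\le K$ and $\tilde\omega(0)=\varpi(0)$. Hence

$$
\|\tilde\omega(t)\|\le K(\iota+\rho+\eta)e^{-t}.
$$

By construction, $\kappa(t)\exp(-\int_0^t\kappa)\le\iota$. Equation (18) then implies

$$
\|\tilde\xi\|\le K,\qquad\kappa\|\tilde\xi\|\le K(\iota+\rho+\eta),\qquad\int_0^\infty\|\tilde\xi\|\le Kt_* .
$$

When $\iota+\rho+\eta$ is small, one may take $t_0=t_*$ in A.3.2. Thus $\int_0^\infty\|\Delta\|\le Kt_*$, and (21) gives $\|z_v\|\le Kt_*$. Substituting in (24), every release satisfies

$$
\|\omega(t)\|\le1+K(\iota+\rho t_*+\eta)\qquad\text{for all }t\ge0 .\tag{25}
$$

#### A.3.5 Choice of the parameters

The position error is

$$
x-x_d=z_x+\tilde\xi_x+M_dR_3(\psi)Y .
$$

Let $k'=k(\theta_M,\mu')$. If $\mu\le\mu_0$, the last term has norm at most $k'\bar g$ by Proposition 3. In hover, $M_d=gQ_d$ and $Q_de_3=e_3$, so its vertical component is $gY_3$. This is at most $k'g$ in absolute value, for every $\mu$.

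Given $\delta_1>0$, choose the parameters in the following order.

1. Take $\mu'<\mu$ with $k'\le k+\delta_1$. This fixes the constants $K$.
2. Take $\iota$, and then $\rho$ satisfying (10), so small that (25) gives $\|\omega\|\le1+\delta_1$ for all small $\eta$.
3. Take $\varepsilon$ so small that (23) gives $\limsup_{t\to\infty}\max_{R_0}\|z_x\|\le\delta_1\bar g$ for all small $\eta$.
4. Set $\Omega_0=\Omega/(1+\delta_1)$.

The smallness of $\eta$ holds for all large $\Omega$, and for every $\Omega$ in hover. In the original units, all releases satisfy $\|\omega\|\le\Omega$, which proves property 1. The errors in property 3 are at most

$$
(k+2\delta_1)(1+\delta_1)^2\,\bar g/\Omega^2 .
$$

For small $\delta_1$ this is less than $(k+\delta)\bar g/\Omega^2$. ∎
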